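\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\intd}{\,{\rm d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}

\title{Quantifying the Certainty of Discrete Probability Flow Through Entropy:\\ The Seed Determines Half of the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous probability flow computes its sample from its seed. The discrete probability flow (DPF) of Zhang, Yin, Li and Xie keeps drawing random jumps, and its gain in certainty was supported by experiments. In this paper, we determine how much certainty it provides. For every distribution on $\{1,\dots,S\}^K$, we prove that the seed of DPF determines at least half of the entropy of the sample, up to $\log\log S+O(1)$ nats per coordinate. The data need no regularity or independence, and the constant does not depend on the dimension. We then show that the worst-case conditional entropy of the sample given the seed is $\frac K2\log S+O(K)$, and that no Markov sampler with the same probability currents does better. For discretized densities that depend on every coordinate, the fraction determined by the seed tends to exactly one half. Finally, the conditional entropy per coordinate of any fixed number of leading digits tends to zero as $S$ grows, after a random shift of the bins, uniformly in the dimension and the data.
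\end{abstract}

\section{Introduction}

Diffusion models \cite{sohl,ho,song} generate data by reversing a noising process. In continuous space the reversal can be carried out by an ordinary differential equation, the probability flow \cite{song,ddim}. The initial noise, which we call the \emph{seed}, then serves as a latent code for the sample.

Discrete diffusion models \cite{austin,campbell,sun} have no such equation on their own state space, because a map of a finite set cannot split mass. Their usual sampler forgets its seed. Guided by optimal transport, Zhang \emph{et al.}~\cite{zhang} removed all two-way traffic between neighboring states and called the result the \emph{discrete probability flow} (DPF). They observed that samples drawn from a common seed become much more alike, and they raised the problem of finding a process of minimal uncertainty. This leaves two questions. How much of the sample does the seed of DPF determine? Could another choice of rates determine more?

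The first question is difficult because the flow can amplify its own noise. Near the boundary between two modes, one additional jump can change the outcome. Data with structure at many scales produce such boundaries at every stage of sampling, and the score has no Lipschitz bound that is integrable in time uniformly over the data.

We answer both questions for the model of \cite{zhang}, with $K$ coordinates and $S$ states in each. Write $X_T$ for the seed and $X_0$ for the sample. Our main result is that, for every data distribution and $S\ge3$,
\begin{equation}\label{eq:intro}
H(X_0\mid X_T)\le \tfrac12 H(X_0)+K\log\log S+CK .
\end{equation}
Secondly, we prove that the coarse position of the sample is asymptotically determined by the seed. Thirdly, among all Markov samplers that carry the currents of the diffusion, the minimax uncertainty is $\frac K2\log S+O(K)$, and DPF attains it. Lastly, the ratio $\frac12$ is attained in the limit by every discretized density that depends on all its coordinates.

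All proofs are in the Appendix. Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line and never depend on $K$, $S$, $T$ or the data.

\section{Background on Discrete Diffusion Models and Entropy}

\subsection{Discrete state diffusion models}

Let $K\ge1$, $S\ge2$ and $\Omega=\{1,\dots,S\}^K$. Write $x\sim y$ if $\sum_i|x_i-y_i|=1$. The forward process of \cite{zhang} jumps to each neighbor at rate one. Started from a data distribution $p_0$, its marginals solve the discrete heat equation
\begin{equation}\label{eq:heat}
\partial_t p_t(x)=\sum_{y\sim x}\big(p_t(y)-p_t(x)\big).
\end{equation}
They are positive for $t>0$ and tend to the uniform distribution. Each coordinate mixes in time of order $S^2$. A noise schedule only reparametrizes time, so we do not include one.

\subsection{Samplers and the discrete probability flow}

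A \emph{sampler} is a Markov jump process on $\Omega$ that runs backward in time from $X_T\sim p_T$. We require that its rates $R_t(x,y)$ be continuous in $t\in(0,T]$ and that $X_0=\lim_{t\downarrow0}X_t$ exist almost surely. It is \emph{current-preserving} if, for all $x\ne y$,
\begin{equation}\label{eq:current}
p_t(x)R_t(x,y)-p_t(y)R_t(y,x)=\big(p_t(y)-p_t(x)\big)\mathbf 1_{x\sim y}.
\end{equation}
Summing over $x$ and comparing with \eqref{eq:heat} shows that such a sampler has $X_t\sim p_t$ for all $t$.

The usual reverse process, with rates $p_t(y)/p_t(x)$ for $x\sim y$, is current-preserving. So is the DPF sampler of \cite{zhang},
\begin{equation}\label{eq:dpf}
R_t(x,y)=\Big(\frac{p_t(y)}{p_t(x)}-1\Big)_+\mathbf 1_{x\sim y}.
\end{equation}
It makes at most $2KT$ jumps on average, so $X_0$ exists. The solutions of \eqref{eq:current} are exactly the sums of \eqref{eq:dpf} and nonnegative rates in detailed balance with $p_t$. The class therefore contains the stochasticity schedules and reversible correctors of \cite{campbell24,yuan}, including nonlocal ones.

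\subsection{Measures of uncertainty}

We measure uncertainty by the conditional Shannon entropy
\[
H(X_0\mid X_T)=H(X_0)-I(X_0;X_T).
\]
It vanishes exactly when the sample is a function of the seed. The usual reverse process satisfies $H(X_0\mid X_T)\ge H(X_0)-K\log2$ for $T\ge S^2$, by Lemma 1(c) below, and its conditional entropy tends to $H(X_0)$ as $T\to\infty$.

We also consider the conditional standard deviation used in \cite{zhang},
\[
CSD_{0,T}=\E\big[\operatorname{Var}(X_0\mid X_T)^{1/2}\big],
\]
where the variance of a vector is the sum of the variances of its coordinates.

\section{Certainty of discrete probability flow}

\subsection{The seed determines half of the entropy}

Define the entropy deficit per coordinate by
\[
\delta=\log S-\frac{H(X_0)}K\in[0,\log S].
\]

\paragraph{Proposition 1.} \textit{For all $K\ge1$, $S\ge2$, $T>0$ and every distribution $p_0$ on $\Omega$, the discrete probability flow satisfies}
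\begin{equation}\label{eq:main}
H(X_0\mid X_T)\le\frac12H(X_0)+K\log(1+\delta)+CK .
\end{equation}
\textit{In particular, \eqref{eq:intro} holds, and}
\begin{equation}\label{eq:worst}
H(X_0\mid X_T)\le\frac K2\log S+CK .
\end{equation}

Thus $I(X_0;X_T)\ge(\frac12-o(1))H(X_0)$ whenever $S\to\infty$ and the entropy per coordinate is much larger than $\log\log S$. The dimension may grow arbitrarily fast with $S$. The data may be a fractal, a random code or an empirical distribution.

\subsection{The seed determines the leading digits}

Proposition 1 counts the information in the seed. The next result locates part of it. For a bin width $w\in\{1,\dots,S\}$ and an offset $o\in\{0,\dots,w-1\}$, let
\[
[x]_o=\big(\lfloor (x_i+o)/w\rfloor\big)_{i\le K}.
\]

\paragraph{Proposition 2.} \textit{For all $K\ge1$, $S\ge3$, $T>0$, $w$ and $p_0$, the discrete probability flow satisfies}
\begin{equation}\label{eq:digits}
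\frac1w\sum_{o=0}^{w-1}H\big([X_0]_o\mid X_T\big)\le CK\,\frac{\big(\log(S/w)+\log\log S\big)^2}{\log S}.
\end{equation}
\textit{Moreover, $CSD_{0,T}\le CKS\log\log S/\sqrt{\log S}$.}

\medskip
If the number of bins $S/w$ is fixed, or is at most $\exp(o(\sqrt{\log S}))$, the uncertainty per coordinate in \eqref{eq:digits} tends to zero uniformly in $K$ and $p_0$. For fixed $K$, the ratio $CSD_{0,T}/S$ tends to zero uniformly in $p_0$. This proves, for large state spaces, the reduction of standard deviation observed in \cite{zhang}.

\section{Minimal uncertainty}

\subsection{Discrete probability flow is minimax optimal}

DPF has the smallest rates allowed by \eqref{eq:current}. This does not by itself compare the endpoint laws of different samplers. We obtain such a comparison from a single data distribution on which all of them are uncertain.

\paragraph{Proposition 3.} \textit{Let $p_0=\mu_0^{\otimes K}$, where}
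\[
\mu_0(x)=\frac1S\Big(1+\frac12\cos\frac{\pi(x-\frac12)}S\Big).
\]
\textit{For $T\ge S^2$, every current-preserving sampler satisfies $H(X_0\mid X_T)\ge\frac K2\log S-CK$. Consequently,}
\begin{equation}\label{eq:minimax}
\sup_{p_0}\ \inf_{R\text{ current-preserving}}H(X_0\mid X_T)=\frac K2\log S+O(K),
\end{equation}
\textit{and the discrete probability flow attains this value up to $O(K)$.}

\medskip
The lower bound also covers other ways of using the network of \cite{zhang,sun}. Consider any nearest-neighbor sampler with marginals $p_t$ whose rates in coordinate $i$ depend only on $t$, on $x_i$ and on the conditional law $p_t(\cdot\mid x_{\setminus i})$. For product data its coordinates are independent chains on a path. On a path the marginals determine the currents, so this sampler satisfies \eqref{eq:current} for the data of Proposition 3.

\subsection{One half is the typical ratio}

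We say that a density on $[0,1]^K$ \emph{depends on every coordinate} if there is no $i$ for which it agrees almost everywhere with a function that is constant in the $i$th variable.

\paragraph{Proposition 4.} \textit{Fix $K$ and a probability density $\varphi$ on $[0,1]^K$ that depends on every coordinate. For each $S$, let $p_0(x)$ be the integral of $\varphi$ over the cell $\prod_i(\frac{x_i-1}S,\frac{x_i}S]$, and let $T\ge S^2$. Then the discrete probability flow satisfies}
\[
\lim_{S\to\infty}\frac{H(X_0\mid X_T)}{H(X_0)}=\frac12 .
\]
\textit{For any sequence of current-preserving samplers, the lower limit of this ratio is at least $\frac12$.}

\medskip
No continuity of $\varphi$ is assumed. Some hypothesis on $\varphi$ is needed, since DPF never moves a coordinate on which the data do not depend.

\section{Related Work}

The continuous probability flow is due to Song \emph{et al.}~\cite{song}, and its relation to optimal transport was examined in \cite{khrulkov,lavenant}. The closest earlier work is \cite{zhang}, from which we take the sampler and the question of its certainty. We use none of its statements on transport optimality. Jump rates given by the positive part of a current go back to Bell \cite{bell}. Jump counts and transition costs of discrete samplers are studied in \cite{campbell24,guo}. Yuan \emph{et al.}~\cite{yuan} bound Kullback--Leibler contraction coefficients of DPF and of noisier samplers, for uniform and masking noise. Their estimates describe how a sampler forgets its initial state, whereas Proposition 1 guarantees that it remembers. Jang \emph{et al.}~\cite{jang} reduce the variance of jump counts by systematic sampling. Gourevitch \emph{et al.}~\cite{erf} obtain a deterministic sampler by adding continuous variables to the seed. Their discrete state need not be Markov, so our lower bounds do not cover their construction. We know of no earlier bound of the form \eqref{eq:intro} with a coefficient smaller than one.

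DPF can be viewed as the Markov chain of an upwind scheme. Delarue and Lagouti\`ere \cite{delarue} explained the square-root error of such schemes by the fluctuations of this chain, and Schlichting and Seis \cite{seis} treated Sobolev velocity fields. This square root suggests the exponent $\frac12$ for smooth data. Those estimates depend on regularity norms of the velocity, which are not uniformly bounded here.

Several of our tools are classical. Smoothing a transported density and estimating a commutator is the method of DiPerna and Lions \cite{diperna}. The projection identity for scores is that of Stam and Blachman \cite{stam,blachman}, with a Poisson version in \cite{khj}. Bounding the creation of entropy by the expansion of a flow is in the spirit of Ruelle's inequality \cite{ruelle}. The lower bounds use entropy dissipation and logarithmic Sobolev inequalities \cite{dsc,holley}. The step specific to our upper bound is to shrink the smoothing at a rate for which the commutator is paid for by the entropy of the data.

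\section{Discussion}

We have shown that the seed of DPF determines half of the entropy of arbitrary data, up to a lower-order additive term, and that this fraction is optimal among current-preserving Markov samplers. The results concern exact scores, continuous time and the nearest-neighbor process \eqref{eq:heat}. We have not optimized the constants, so the bounds are informative for large $S$ and say nothing new about binary data.

An additive term of order $K$ in \eqref{eq:main} is unavoidable. For $S=2$ and $p_0=(\frac34,\frac14)^{\otimes K}$, the conditional entropy tends to $\frac K2\log2$ as $T\to\infty$, which exceeds $\frac12H(X_0)$ by a constant times $K$. We do not know whether the term $K\log(1+\delta)$ can be removed, and we do not claim that the rates in Proposition 2 are sharp. Learned scores, other noising processes and Markov samplers with different currents remain to be studied.

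\newpage
\appendix
\noindent{\huge\bfseries Appendix}

\section{Overview of the Argument}

This section is motivation and is not used in the proofs.

Between times $2t$ and $t$, each coordinate of DPF makes at most about $\sqrt t$ jumps. These contribute a variance of at most about $\sqrt t$. We therefore observe the sampler through independent noise of variance $2r(t)$, with $r(t)$ proportional to $\sqrt t$, and follow the conditional entropy $F(t)$ of this observation given the seed.

Let $J(t)$ be the Fisher information of $p_t$. As $t$ decreases, the compression of the marginals lowers $F$ at rate $J$. The variation of the score within the range of the noise can raise $F$. The mean square of this variation is exactly $J(t)-J(t+r)$, in every dimension and for all data. The shrinking of the noise supplies a negative quadratic term, and completing the square leaves
\[
-F'(t)\le -J(t)+\frac{J(t)-J(t+r)}{4r'(t)}+\text{errors}\approx-J(t)-\frac t2J'(t).
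\]
After an integration by parts, the right side integrates to about $-\frac12\int J$. The integral of $J$ is about $K\log S-H(X_0)$, and $F(S^2)$ is about $\frac K2\log S$. What remains at the end is $\frac12H(X_0)$.

\section{Definitions and Standard Facts}

We freely use the chain rule, subadditivity and data processing for Shannon entropy \cite{cover}. For a probability $\nu$ on a finite set and $g>0$, write $\nu(g)=\sum_x\nu(x)g(x)$ and
\begin{equation}\label{eq:ent}
\Ent_\nu(g)=\nu\Big(g\log\frac g{\nu(g)}\Big)=\min_{c>0}\nu\Big(g\log\frac gc-g+c\Big).
\end{equation}
The last integrand is nonnegative.

\paragraph{Fact 1.} (\cite[Chapter 4]{blm}) \textit{If $\nu=\nu_1\otimes\dots\otimes\nu_K$, then $\Ent_\nu(g)\le\sum_i\nu(\Ent_{\nu_i}(g))$, where $\Ent_{\nu_i}$ acts on the $i$th variable with the others fixed.}

\paragraph{Fact 2.} \textit{For $h>0$, we have $\Ent_\nu(h^2)\le2(\max h-\min h)^2$.}

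\emph{Proof.} The bound $\log u\le u-1$ gives $\Ent_\nu(h^2)\le\operatorname{Var}_\nu(h^2)/\nu(h^2)$. If $h'$ is an independent copy of $h$, then $\operatorname{Var}_\nu(h^2)=\frac12\E[(h-h')^2(h+h')^2]\le2(\max h-\min h)^2\nu(h^2)$. \hfill$\square$

\paragraph{Fact 3.} \textit{If $V$ is integer valued and $\E|V|\le m$, where $m>0$, then}
\[
H(V)\le\log(1+2m)+m\log(1+1/m).
\]

\emph{Proof.} Bound $H(V)$ by the cross entropy with the law $\frac{1-z}{1+z}z^{|j|}$ on $\mathbb Z$, where $z=m/(1+m)$. \hfill$\square$

\section{Proofs}

\subsection{Preliminary estimates}\label{sec:prelim}

\paragraph{Reflection.} Let $G=(\mathbb Z/2S\mathbb Z)^K$. Define $\Pi:G\to\Omega$ by applying $j\mapsto\min(j,2S+1-j)$ to each coordinate $j\in\{1,\dots,2S\}$. The probabilities $2^{-K}p_t\circ\Pi$ solve the heat equation on $G$. Their DPF rates vanish on the mirror edges, where a coordinate changes between $S$ and $S+1$ or between $2S$ and $1$. Hence DPF on $G$ is DPF on $\Omega$, placed in one of $2^K$ reflected copies chosen uniformly and independently. Conditional entropies given the seed are unchanged.

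In Sections \ref{sec:prelim}--\ref{sec:p2} we work on $G$ and keep the notation $p_t$, $X_t$. Then
\begin{equation}\label{eq:deficit}
\log|G|-H(p_0)=K\delta .
\end{equation}
By the Markov property, the conditional entropy of any function of $X_0$ given $X_T$ is nondecreasing in $T$. For the entropy upper bounds we may therefore assume $T\ge S^2$. We write $W=X_T$.

\paragraph{Scores.} Let $k_r$ be the law on $G$ of $P-P'$, where the $2K$ coordinates of $P$ and $P'$ are independent Poisson variables of mean $r$. Then $p_t=p_0*k_t$. For a positive function $f$ on $G$, define
\[
\rho_i^\pm[f](x)=\frac{f(x\pm e_i)}{f(x)},\qquad s_i[f]=\frac{\rho_i^+[f]-\rho_i^-[f]}2,\qquad \ell_i[f]=\frac{\rho_i^+[f]+\rho_i^-[f]-2}2 .
\]
Thus $\rho_i^\pm=1\pm s_i+\ell_i$. If $Y\sim f>0$ and $Y'\sim g$ are independent, then
\begin{equation}\label{eq:proj}
\rho_i^\pm[f*g](Y+Y')=\E\big[\rho_i^\pm[f](Y)\mid Y+Y'\big],
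\end{equation}
because $\sum_yf(y\pm e_i)g(z-y)=(f*g)(z\pm e_i)$. The same identity holds for $s_i$ and $\ell_i$. Also $\E\rho_i^\pm[f](Y)=1$. Put
\[
\psi(u)=u-1-\log u\ge0,\qquad\omega(t)=t^{-1/2}e^{-t/S^2}.
\]

\paragraph{Lemma 1.} \textit{Let $\nu$ be any probability on $G$, let $f=\nu*k_r$, and evaluate $\rho_i^\pm[f]$, $s_i[f]$, $\ell_i[f]$ at $Y\sim f$.}
\begin{enumerate}
\item[(a)] \textit{For $r>0$, we have $\|\rho_i^\pm-1\|_2\le r^{-1/2}$, $\|s_i\|_2\le C\omega(r)$ and $\|\ell_i\|_2\le C\omega(r)^2$.}
\item[(b)] \textit{For $r\ge1$, we have $\|\psi(\rho_i^\pm)\|_2\le C/r$ and $\big|\E[\psi(\rho_i^+)+\psi(\rho_i^-)-s_i^2]\big|\le Cr^{-3/2}$.}
\item[(c)] \textit{For $r\ge S^2/2$, we have $f\le2^K/|G|$.}
\item[(d)] \textit{For $1\le r\le S^2$, we have $H(k_r)=\frac K2\log r+O(K)$.}
\end{enumerate}

\emph{Proof.} Write $Y=Y_0+P-P'$ with $Y_0\sim\nu$ independent of $P,P'$. The Poisson identity $\E[P_i\,g(P_i)]=r\E g(P_i+1)$ gives
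\[
\rho_i^-=\E[P_i/r\mid Y],\qquad\rho_i^+=\E[P_i'/r\mid Y],\qquad \E[P_iP_i'/r^2\mid Y]=1 .
\]
Hence $2\ell_i=-\E[(P_i/r-1)(P_i'/r-1)\mid Y]$. By Jensen's inequality, $\|\rho_i^\pm-1\|_2\le r^{-1/2}$, $\|s_i\|_2\le r^{-1/2}$ and $\|\ell_i\|_2\le1/r$. This proves the first claim of (a), and the other two for $r\le S^2/2$.

The kernel $k_r$ is a product of $K$ copies of
\begin{equation}\label{eq:fourier}
k_r^{(1)}(x)=\frac1{2S}\sum_{-S<j\le S}e^{-\lambda_jr}\cos\frac{\pi jx}S,\qquad\lambda_j=4\sin^2\frac{\pi j}{2S}\ge\frac{4j^2}{S^2}.
\end{equation}
For $r\ge S^2/2$ we get $|2Sk_r^{(1)}-1|\le2\sum_{j\ge1}e^{-2j^2}<\frac12$, which proves (c). Each finite difference multiplies the amplitude of the $j$th term by at most $\pi|j|/S$. In the same range of $r$ we therefore have, pointwise,
\[
|s_i[k_r]|\le CS^{-1}e^{-4r/S^2}\le C\omega(r),\qquad|\ell_i[k_r]|\le CS^{-2}e^{-4r/S^2}\le C\omega(r)^2 .
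\]
These bounds pass to $f$ by \eqref{eq:proj}, which completes (a).

For $r\ge1$, the eighth central moment of $P_i$ is at most $Cr^4$. Hence $\|\rho_i^\pm-1\|_8\le Cr^{-1/2}$. A shift of the summation variable gives $\E(\rho_i^\pm)^{-4}=\E(\rho_i^\mp)^5\le C$. Since $\psi(u)=\int_1^u\frac{v-1}v\intd v$,
\[
\psi(u)\le(u-1)^2(1+1/u),\qquad\big|\psi(u)-\tfrac12(u-1)^2\big|\le|u-1|^3(1+1/u).
\]
Now (b) follows from H\"older's inequality and $\frac12\sum_\pm(\rho_i^\pm-1)^2=s_i^2+\ell_i^2$.

Finally, \eqref{eq:fourier} gives $\max k_r^{(1)}\le Cr^{-1/2}$ for $r\le S^2$, which is the lower bound in (d). Fact 3 with $m=\sqrt{2r}$ gives the upper bound. \hfill$\square$

\paragraph{Fisher information.} Let $J(t)=\E|s[p_t](X_t)|^2$, where $s=(s_i)_{i\le K}$. This function is smooth for $t>0$, and it is nonincreasing by \eqref{eq:proj}. Summation by parts gives
\[
\frac{\rm d}{{\rm d}t}H(p_t)=-\sum_{i,\pm}\E\log\rho_i^\pm[p_t](X_t)=\sum_{i,\pm}\E\psi\big(\rho_i^\pm[p_t](X_t)\big).
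\]
Lemma 1 therefore yields
\begin{equation}\label{eq:J}
J(t)\le CK\omega(t)^2,\qquad\frac{\rm d}{{\rm d}t}H(p_t)=J(t)+O(Kt^{-3/2})\quad(t\ge1).
\end{equation}
These estimates apply in particular when $p_t=k_t$.

\subsection{The entropy of a noisy observation}

Let $r=r(t)\ge1$ be a $C^1$ function on a subinterval of $[1,T]$. For each $t$, let $N\sim k_{r(t)}$ be independent of the whole DPF trajectory, and set
\[
Z_t=X_t+N,\qquad F(t)=H(Z_t\mid W),\qquad U(t)=I(X_t;Z_t\mid W)=F(t)-H(k_{r(t)}).
\]
Also let $D(t)=J(t)-J(t+r(t))\ge0$.

\paragraph{Lemma 2.} \textit{(a) At any time $t$ and for any $\epsilon$ with $0<\epsilon<r'(t)$,}
\[
-F'\le-J(t+r)+\frac D{4(r'-\epsilon)}+\frac{CJ(t)}{\epsilon r}+\frac{C\sqrt{KD}}r+CK\Big(t^{-3/2}+\frac1{t\sqrt r}+\frac{r'}{r^{3/2}}\Big).
\]
\textit{(b) At any time $t$ with $r'(t)<0$,}
\[
-U'\le\frac D{4|r'|}+CK\Big(\frac{\omega(t)}r+\frac{\omega(t)^2}{\sqrt r}+\frac{|r'|}{r^{3/2}}\Big).
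\]

\emph{Proof.} Fix $t$ and write $Z=Z_t$. Let $q_t$ be the conditional law of $X_t$ given $W$. Then $f=q_t*k_r>0$ is the conditional law of $Z$, and the unconditional law of $Z$ is $p_{t+r}$. We use the following random variables:
\begin{align*}
b&=s[p_t](X_t), & l&=\ell[p_t](X_t), \\
\bar b&=s[p_{t+r}](Z), & \bar l&=\ell[p_{t+r}](Z),\\
\xi&=s[f](Z), & \chi&=\ell[f](Z), & \psi_i&=\textstyle\sum_\pm\psi\big(\rho_i^\pm[f](Z)\big),\\
n&=s[k_r](N), & && \psi_i^0&=\textstyle\sum_\pm\psi\big(\rho_i^\pm[k_r](N)\big).
\end{align*}
Apply \eqref{eq:proj} with $Y=X_t$, with $Y=N$, and with $Y=N$ conditionally on $W$. Together with the convexity of $\psi$, this gives
\begin{equation}\label{eq:cond}
\begin{gathered}
\E[b\mid Z]=\E[\xi\mid Z]=\bar b,\qquad\E[\chi\mid Z]=\bar l,\\
\E[n\mid Z,W]=\xi,\qquad\psi_i\le\E[\psi_i^0\mid Z,W].
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:pyth}
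\E|b-\bar b|^2=D,\qquad\E|n-\xi|^2=\E|n|^2-\E|\xi|^2 .
\end{equation}
Lemma 1, applied conditionally on $W$ where needed, gives
\begin{equation}\label{eq:norms}
\begin{gathered}
\|\xi_i\|_2\le Cr^{-1/2},\qquad\|\chi_i\|_2+\|\psi_i\|_2+\|\psi_i^0\|_2\le C/r,\\
\Psi:=\sum_i\E\psi_i=\E|\xi|^2+O(Kr^{-3/2}).
\end{gathered}
\end{equation}

\emph{Step 1: the derivative.} By \eqref{eq:dpf}, the rate from $X_t$ to $X_t\pm e_i$ is $a_i^\pm=(\pm b_i+l_i)_+$. Since the sampler runs backward, every function $g$ on $G$ satisfies
\[
\sum_x\partial_tq_t(x)g(x)=-\sum_{i,\pm}\E\big[a_i^\pm\big(g(X_t\pm e_i)-g(X_t)\big)\mid W\big].
\]
We have $F'=-\E\sum_z\partial_tf(z)\log f(z)$ and $\partial_tf=(\partial_tq_t)*k_r+r'\Delta f$, where $\Delta$ is the graph Laplacian of $G$. For each value of $W$, take $g(x)=\sum_yk_r(y)\log f(x+y)$. This gives
\[
-F'=-\sum_{i,\pm}\E\big[a_i^\pm\log\rho_i^\pm[f](Z)\big]-r'\Psi .
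\]
Here $-\log\rho_i^\pm[f](Z)=\mp\xi_i-\chi_i+\psi(\rho_i^\pm[f](Z))$. Moreover $|a_i^\pm-(\pm b_i)_+|\le|l_i|$ and $\|l_i\|_2\le C\omega(t)^2$. Replace $a_i^\pm$ by $(\pm b_i)_+$, bound the error by Cauchy--Schwarz and \eqref{eq:norms}, and use $\psi\ge0$. We obtain
\begin{equation}\label{eq:deriv}
-F'\le-\E[b\cdot\xi]-r'\Psi+\cN+CK\frac{\omega(t)^2}{\sqrt r},\qquad\cN=\sum_i\E\big[|b_i|(\psi_i-\chi_i)\big].
\end{equation}

\emph{Step 2: the noise of the jumps.} We claim that for every $\epsilon>0$,
\begin{equation}\label{eq:noise}
\cN\le\epsilon\Psi+\frac{CJ(t)}{\epsilon r}+\frac{C\sqrt{KD}}r+CKt^{-3/2}.
\end{equation}
Replacing $|b_i|$ by $|\bar b_i|$ in $\cN$ costs at most $\frac Cr\sum_i\|b_i-\bar b_i\|_2\le C\sqrt{KD}/r$. Since $\bar b$ is a function of $Z$, \eqref{eq:cond} and Lemma 1(a) give
\[
-\E[|\bar b_i|\chi_i]=-\E[|\bar b_i|\bar l_i]\le Ct^{-3/2}.
\]
For the same reason,
\begin{align*}
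\E[|\bar b_i|\psi_i]&\le\epsilon\E\psi_i+\E\big[(|\bar b_i|-\epsilon)_+\psi_i^0\big]\\
&\le\epsilon\E\psi_i+\E\big[(|b_i|-\epsilon)_+\psi_i^0\big]+\frac Cr\|b_i-\bar b_i\|_2 .
\end{align*}
The variables $b_i$ and $\psi_i^0$ are independent, and $(u-\epsilon)_+\le u^2/(4\epsilon)$. The middle term is therefore at most $C\E b_i^2/(\epsilon r)$. Summing over $i$ proves \eqref{eq:noise}.

\emph{Step 3: proof of (a).} Put $\gamma=r'-\epsilon>0$. By \eqref{eq:cond}, $\E[\bar b\cdot\xi]=\E|\bar b|^2=J(t+r)$. Hence, by \eqref{eq:pyth},
\[
-\E[b\cdot\xi]=-J(t+r)-\E[(b-\bar b)\cdot\xi]\le-J(t+r)+\frac D{4\gamma}+\gamma\E|\xi|^2 .
\]
Insert this and \eqref{eq:noise} into \eqref{eq:deriv}. The terms that depend on the conditional law add up to $\gamma(\E|\xi|^2-\Psi)$, which is at most $CKr'r^{-3/2}$ by \eqref{eq:norms}. This proves (a).

\emph{Step 4: proof of (b).} The vector $n$ is centered and independent of $b$, and $\E[\bar b\cdot(n-\xi)]=0$ by \eqref{eq:cond}. Hence, by \eqref{eq:pyth},
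\[
-\E[b\cdot\xi]=\E[(b-\bar b)\cdot(n-\xi)]\le\frac D{4|r'|}+|r'|\big(\E|n|^2-\E|\xi|^2\big).
\]
By \eqref{eq:J}, $\frac{\rm d}{{\rm d}r}H(k_r)=\E|n|^2+O(Kr^{-3/2})$. Cauchy--Schwarz gives $\cN\le CK\omega(t)/r$. Since $r'<0$, \eqref{eq:norms} and \eqref{eq:deriv} now give
\[
-U'\le-\E[b\cdot\xi]-|r'|\big(\E|n|^2-\E|\xi|^2\big)+CK\Big(\frac{\omega(t)}r+\frac{\omega(t)^2}{\sqrt r}+\frac{|r'|}{r^{3/2}}\Big).
\]
The last two displays prove (b). \hfill$\square$

\medskip
The next lemma integrates part (b) from the seed down to a time $t_*$.

\paragraph{Lemma 3.} \textit{Let $1\le t_*\le S^2\le T$, $\Lambda>0$ and $r_\infty\ge1$. Take $r(t)=r_\infty(1+S^2/t)^\Lambda$, put $L=\log(1+S^2/t_*)$, and suppose that $\Lambda r(t_*)\le t_*/2$. Then}
\[
U(t_*)\le CK\Big(\frac L\Lambda+\frac L{\sqrt{r_\infty}}+\frac S{r_\infty}\Big).
\]

\emph{Proof.} Let $v(t)=t+t^2/S^2$. Then $r'=-\Lambda r/v$, so $|r'|\le\frac12$ on $[t_*,\infty)$. For $u\ge t_*$, let
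\[
A_u=\{t\ge t_*:t\le u\le t+r(t)\}.
\]
If $t\in A_u$, then $u-t\le r(t)\le r(u)+(u-t)/2$, so $u-t\le2r(u)$. Also $r(t)\ge r(u)$ and $v(t)\le v(u)$. Hence $\int_{A_u}(v/r)\intd t\le2v(u)$.

Write $D(t)=\int_t^{t+r(t)}|J'(u)|\intd u$. Fubini's theorem, integration by parts and \eqref{eq:J} give
\[
\int_{t_*}^T\frac D{|r'|}\intd t\le\frac2\Lambda\int_{t_*}^\infty v|J'|\intd u=\frac2\Lambda\Big(v(t_*)J(t_*)+\int_{t_*}^\infty v'J\intd u\Big)\le\frac{CKL}\Lambda .
\]
For the other terms of Lemma 2(b), use $r\ge r_\infty$ and
\[
\int_0^\infty\omega\intd t\le CS,\qquad\int_{t_*}^\infty\omega^2\intd t\le CL,\qquad\int_{t_*}^\infty\frac{|r'|}{r^{3/2}}\intd t\le\frac2{\sqrt{r_\infty}} .
\]
Since $U(T)=0$ and $L\ge\log2$, integrating Lemma 2(b) proves the claim. \hfill$\square$

\paragraph{Lemma 4.} \textit{If $r(t)\le t$, then each coordinate of $Z_t-X_0$ is the residue modulo $2S$ of an integer random variable with mean absolute value at most $6\sqrt t$. Moreover, $I(X_0;Z_t\mid W)\le U(t)$.}

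\emph{Proof.} By Lemma 1(a), a coordinate makes on average at most $\int_0^t2u^{-1/2}\intd u=4\sqrt t$ jumps during $(0,t]$. The noise contributes at most $\sqrt{2r(t)}\le2\sqrt t$. The second claim is data processing, because $N$ is independent of the trajectory. \hfill$\square$

\subsection{Proof of Proposition 1}

\emph{Proof.} For $S<16$ the claim follows from $H(X_0\mid X_T)\le K\log S$. Let $S\ge16$, and put
\[
\kappa=4+\delta\le S/2,\qquad t_0=\kappa^2 .
\]

\emph{From $T$ to $S^2$.} Apply Lemma 3 with $t_*=S^2$, $\Lambda=1$ and $r_\infty=\kappa S/2$. Then $r(S^2)=\kappa S\le S^2/2$, so its hypothesis holds, and $U(S^2)\le CK$. By Lemma 1(d),
\begin{equation}\label{eq:start}
F(S^2)\le\frac K2\log(\kappa S)+CK .
\end{equation}

\emph{From $S^2$ to $t_0$.} On $[t_0,S^2]$ take $r(t)=\kappa\sqrt t$. This agrees with the previous choice at $S^2$, so \eqref{eq:start} still holds. Apply Lemma 2(a) with $\epsilon=t^{-1/2}$. Then $\epsilon r=\kappa$ and $r'-\epsilon=\frac r{2t}(1-\frac2\kappa)>0$. Since $\kappa\ge4$,
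\[
\frac1{4(r'-\epsilon)}\le\Big(\frac12+\frac2\kappa\Big)\frac tr,\qquad\frac{\sqrt{KD}}r\le\frac{tD}{\kappa r}+\frac{K\kappa}{tr}=\frac{tD}{\kappa r}+Kt^{-3/2}.
\]
Using $J(t+r)=J(t)-D$, we arrive at
\begin{equation}\label{eq:ode}
-F'\le-J+\frac C\kappa J+\Big(\frac12+\frac C\kappa\Big)\frac{tD}r+D+CKt^{-5/4}.
\end{equation}

Let $\cJ=\int_{t_0}^\infty J\intd t$. By \eqref{eq:J}, $\int_{t_0}^{S^2}J\intd t\ge\cJ-CK$. To integrate the terms containing $D$, extend the formula $r(t)=\kappa\sqrt t$ to all $t\ge t_0$. For $u\ge t_0$, the set $\{t\ge t_0:t\le u\le t+r(t)\}$ is an interval $[a,u]$ with $u-a\le r(a)$. As $r$ is increasing, its length is at most $r(u)$, and the integral of $t/r(t)$ over it is at most $u$. Fubini's theorem and $J(u)\le CK/u$ give
\begin{align*}
\int_{t_0}^{S^2}\frac{tD}r\intd t&\le\int_{t_0}^\infty u|J'(u)|\intd u=t_0J(t_0)+\cJ\le\cJ+CK,\\
\int_{t_0}^{S^2}D\intd t&\le r(t_0)J(t_0)+\int_{t_0}^\infty r'J\intd u\le\frac{CK\kappa}{\sqrt{t_0}}=CK .
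\end{align*}
Integrating \eqref{eq:ode} therefore yields
\begin{equation}\label{eq:integrated}
F(t_0)\le F(S^2)-\frac12\cJ+\frac C\kappa\cJ+CK .
\end{equation}

By \eqref{eq:J}, $\cJ=\log|G|-H(p_{t_0})+O(K)$. Also $H(p_0)\le H(p_{t_0})\le H(p_0)+H(k_{t_0})$. With \eqref{eq:deficit} and Lemma 1(d), this gives
\[
K\delta-K\log\kappa-CK\le\cJ\le K\delta+CK .
\]
In particular $\cJ/\kappa\le CK$. Substituting these bounds and \eqref{eq:start} into \eqref{eq:integrated}, we get
\begin{equation}\label{eq:Ft0}
F(t_0)\le\frac K2(\log S-\delta)+K\log\kappa+CK .
\end{equation}

\emph{From $t_0$ to $0$.} We have $r(t_0)=t_0=\kappa^2$. Lemma 4 and Fact 3 give $H(Z_{t_0}-X_0)\le K\log\kappa+CK$. Lemma 1(d) gives $H(k_{\kappa^2})\ge K\log\kappa-CK$. Hence
\begin{align*}
H(X_0\mid W)&=I(X_0;Z_{t_0}\mid W)+H(X_0\mid Z_{t_0},W)\\
&\le F(t_0)-H(k_{\kappa^2})+H(Z_{t_0}-X_0)\le F(t_0)+CK .
\end{align*}
The entropy of the original data on $\Omega$ is $K(\log S-\delta)$, and $\kappa\le4(1+\delta)$. So \eqref{eq:Ft0} proves \eqref{eq:main}. Finally, \eqref{eq:intro} follows from $\delta\le\log S$, and \eqref{eq:worst} follows from $\log(1+\delta)\le1+\delta/2$. \hfill$\square$

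\subsection{Proof of Proposition 2}\label{sec:p2}

\emph{Proof.} Put $\sigma=w/(S\log S)$, so that the right side of \eqref{eq:digits} is $CK\log^2(1/\sigma)/\log S$. Each coordinate meets at most $3S/w$ bins, so the left side is at most $K\log(3S/w)$. This proves \eqref{eq:digits} when $S$ is below any fixed constant, and also when $\sigma<S^{-1/16}$. Assume from now on that $S$ is large and $\sigma\ge S^{-1/16}$.

Apply Lemma 3 with
\[
t_*=\sigma^2S^2\ge S^{15/8},\qquad L=\log(1+\sigma^{-2}),\qquad\Lambda=\frac{\log S}{4L},\qquad r_\infty=S^{3/2}.
\]
Then $r(t_*)=S^{7/4}\le t_*$ and $\Lambda\le\log S$, so $\Lambda r(t_*)\le t_*/2$ for large $S$. The lemma gives
\[
U(t_*)\le CK\Big(\frac{L^2}{\log S}+LS^{-3/4}+S^{-1/2}\Big)\le CK\frac{\log^2(1/\sigma)}{\log S}.
\]

The sample in $\Omega$ is $\Pi X_0$. Let $o$ be uniform and independent of everything else, and put $V=[\Pi Z_{t_*}]_o-[\Pi X_0]_o$. For integers $a,a'$, the average over $o$ of $|\lfloor(a+o)/w\rfloor-\lfloor(a'+o)/w\rfloor|$ is $|a-a'|/w$. The map $\Pi$ is $1$-Lipschitz in each coordinate, so Lemma 4 gives
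\[
\E|V_i|\le\frac{6\sqrt{t_*}}w=\frac6{\log S}.
\]
By Fact 3, $H(V)\le CK\log\log S/\log S$. Using Lemma 4 again,
\[
H\big([\Pi X_0]_o\mid W,o\big)\le I(X_0;Z_{t_*}\mid W)+H(V)\le U(t_*)+H(V).
\]
Since $\log(1/\sigma)\ge\log\log S$, this proves \eqref{eq:digits}.

For the last claim, return to $\Omega$, and let $X_0,X_0'$ be conditionally independent samples from the same seed. Every probability vector satisfies $1-\sum_j\nu_j^2\le H(\nu)$. Hence, for each $o$,
\[
2\E\operatorname{Var}(X_0\mid X_T)=\E|X_0-X_0'|^2\le Kw^2+KS^2H\big([X_0]_o\mid X_T\big).
\]
Average over $o$, take $w=\lceil S/\log S\rceil$, and apply \eqref{eq:digits} and Jensen's inequality. \hfill$\square$

\subsection{Proof of Proposition 3}

From here on we work on $\Omega$ with an arbitrary current-preserving sampler. To avoid zero probabilities, let $W$ equal $X_T$ with probability $1-\varepsilon$ and an independent sample from $p_T$ otherwise, the choice being independent of the trajectory. The conditional law $q_t$ of $X_t$ given $W$ is then positive for $t>0$, and it solves the Kolmogorov equation of the sampler. Our upper bounds on $I(X_0;W)$ will not depend on $\varepsilon\in(0,1)$. Letting $\varepsilon\to0$ gives the same bounds for $I(X_0;X_T)$.

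Put $g=q_t/p_t$, $h=\sqrt g$ and
\[
\cI(t)=I(X_t;W)=\E\Ent_{p_t}(g).
\]
Here $\E$ averages over $W$, so $\E g(x)=1$ for each $x$. The function $\cI$ is continuous at $0$, because $X_t\to X_0$ almost surely.

\paragraph{Lemma 5.} \textit{For $0<t<T$,}
\[
\cI'(t)\ge\E\sum_{\{x,y\}:\,x\sim y}|p_t(x)-p_t(y)|\,\big(h(x)-h(y)\big)^2 .
\]

\emph{Proof.} Both $q_t$ and $p_t$ solve the Kolmogorov equation with rates $R_t$ in decreasing time. Differentiating $\sum q_t\log(q_t/p_t)$ gives
\[
\cI'(t)=\E\sum_{x\ne y}p_t(x)R_t(x,y)\Big(g(x)\log\frac{g(x)}{g(y)}-g(x)+g(y)\Big).
\]
Since $\log(a/b)\ge2(1-\sqrt{b/a})$, the bracket is at least $(h(x)-h(y))^2$. On each edge, \eqref{eq:current} gives $p_t(x)R_t(x,y)+p_t(y)R_t(y,x)\ge|p_t(x)-p_t(y)|$. \hfill$\square$

\medskip
\emph{Proof of Proposition 3.} The cosine in $\mu_0$ is an eigenfunction of the Laplacian on the path. Thus $p_t=\mu_t^{\otimes K}$, where
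\[
\mu_t(x)=\frac1S\Big(1+\frac12e^{-\lambda_1t}\cos\frac{\pi(x-\frac12)}S\Big),\qquad\lambda_1\le\frac{\pi^2}{S^2}.
\]
For $1\le y<S$, write $d_y=\min(y,S-y)$ and $\nabla h(y)=h(y+1)-h(y)$. For $0<t\le S^2$,
\begin{equation}\label{eq:flux}
|\nabla\mu_t(y)|=\frac{e^{-\lambda_1t}}S\sin\frac{\pi y}S\sin\frac\pi{2S}\ge2e^{-\pi^2}\frac{d_y}{S^3}.
\end{equation}

\emph{Step 1: one coordinate.} Fix $\theta\in(0,1]$ and let $\phi(x)=\sum_{1\le y<x}d_y^{-1/2}\le3\sqrt S$. The level sets of $\lfloor\phi/\theta\rfloor$ partition $\{1,\dots,S\}$ into at most $4\sqrt S/\theta$ intervals.

Let $B$ be one of these intervals, with $m\ge1$ internal edges. Let $d_*$ and $d^*$ be the least and greatest values of $d_y$ on these edges. The sum of $d_y^{-1/2}$ over them is at most $\theta$. Therefore
\[
m\le\theta\sqrt{d^*},\qquad\sum\frac1{d_y}\le\frac\theta{\sqrt{d_*}},\qquad d_*\ge d^*-(m-1)\ge d^*-\sqrt{d^*}+1\ge\frac{d^*}2 .
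\]
Also $\mu_t(B)\le3m/S$. Let $\mu_B$ be $\mu_t$ conditioned on $B$. For any positive $h$ on the path, Fact 2, Cauchy--Schwarz and \eqref{eq:flux} give
\[
\mu_t(B)\Ent_{\mu_B}(h^2)\le\frac{6m}S\Big(\sum\frac1{d_y}\Big)\sum d_y(\nabla h)^2\le C\theta^2S^2\sum|\nabla\mu_t|(\nabla h)^2 ,
\]
where the sums run over the internal edges of $B$. For a one-point interval the left side is zero.

The chain rule for entropy reads
\[
\Ent_{\mu_t}(h^2)=\sum_B\mu_t(B)\Ent_{\mu_B}(h^2)+\sum_B\mu_t(B)\mu_B(h^2)\log\frac{\mu_B(h^2)}{\mu_t(h^2)} .
\]
The ratio in the logarithm is at most $1/\mu_t(B)$. Writing $B_x$ for the interval containing $x$, we conclude that
\begin{equation}\label{eq:lsi}
\Ent_{\mu_t}(h^2)\le C\theta^2S^2\sum_{y=1}^{S-1}|\nabla\mu_t(y)|(\nabla h(y))^2+\sum_x\mu_t(x)h(x)^2\log\frac1{\mu_t(B_x)} .
\end{equation}

\emph{Step 2: all coordinates.} Apply Fact 1 to $g=q_t/p_t$, use \eqref{eq:lsi} on each coordinate line, and average over $W$. The gradient terms are bounded by Lemma 5. Since $\E g=1$, the last term contributes, for each coordinate, the entropy of the partition under $\mu_t$. Thus, for all $0<t<S^2$ and $\theta\in(0,1]$,
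\[
\cI(t)\le C\theta^2S^2\cI'(t)+K\log\frac{4\sqrt S}\theta .
\]
Let $u(t)=\cI(t)/K-\log(4\sqrt S)$, which is nondecreasing by Lemma 5. Suppose that $u(0)\ge2$. Choosing $\theta=e^{-u(t)/2}$ gives
\[
1\le u(t)/2\le CS^2e^{-u(t)}u'(t).
\]
Integration over $(0,S^2)$ yields $1\le Ce^{-u(0)}$. So $u(0)\le C$ in all cases, and
\[
I(X_0;X_T)\le\frac K2\log S+CK .
\]
Since $\mu_0\le3/(2S)$, we have $H(X_0)\ge K\log S-K\log\frac32$. This proves the lower bound. Together with \eqref{eq:worst}, it gives \eqref{eq:minimax}. \hfill$\square$

\subsection{Proof of Proposition 4}

\emph{Proof.} We first show that $H(X_0)=(K+o(1))\log S$. For $M>1$,
\[
K\log S-H(X_0)=\sum_xp_0(x)\log\big(S^Kp_0(x)\big)\le\log M+K\log S\cdot p_0\{x:S^Kp_0(x)>M\}.
\]
The cells in the last set have total volume at most $1/M$. As $\varphi$ is integrable, their mass tends to zero as $M\to\infty$, uniformly in $S$. This proves the claim. Proposition 1 now shows that the upper limit for DPF is at most $\frac12$. It remains to prove that every sequence of current-preserving samplers satisfies
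\begin{equation}\label{eq:goal}
\limsup_{S\to\infty}\frac{I(X_0;X_T)}{K\log S}\le\frac12 .
\end{equation}

\emph{Step 1: the limiting currents.} For $j\in\{0,1,\dots\}^K$, let $c_j(y)=\prod_i\cos(\pi j_iy_i)$. Let $y(x)$ be the center of the cell of $x$. The cosine expansion of \eqref{eq:heat} gives $S^Kp_{\tau S^2}(x)=\varphi^S_\tau(y(x))$, where
\[
\varphi_\tau^S=\sum_{j\in\{0,\dots,S-1\}^K}A_j^S\,e^{-\tau S^2\sum_i\lambda_{j_i}}c_j,\qquad A_j^S=2^{\#\{i:j_i\ne0\}}\sum_xp_0(x)c_j(y(x)).
\]
The coefficients $A_j^S$ are bounded by $2^K$ and converge to the cosine coefficients $A_j$ of $\varphi$. Also $S^2\lambda_{j_i}\ge4j_i^2$ and $S^2\lambda_{j_i}\to\pi^2j_i^2$. By dominated convergence,
\[
\varphi_\tau^S\longrightarrow\varphi_\tau=\sum_jA_je^{-\pi^2|j|^2\tau}c_j\quad\text{in }C^1([0,1]^K),\text{ uniformly for }\tau\in[\tfrac12,1].
\]
The function $\varphi_1$ is real analytic. If $\partial_i\varphi_1$ vanished identically, then $A_j=0$ whenever $j_i\ne0$, and $\varphi$ would not depend on its $i$th variable. Hence the zero set of each $\partial_i\varphi_1$ has measure zero.

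\emph{Step 2: good boxes.} Fix $\alpha\in(0,\frac12)$. Choose $\beta>0$ so that the set
\[
E=\{y\in[0,1]^K:\min_i|\partial_i\varphi_1(y)|\le3\beta\}
\]
has volume at most $\alpha$. Partition $\Omega$ into at most $(2S^{1/2+\alpha})^K$ boxes whose sides have at most $m=\lceil S^{1/2-\alpha}\rceil$ points. Call a box \emph{bad} if all its cells lie in $E$, and \emph{good} otherwise.

By Lemma 1(c), $p_t\le2^KS^{-K}$ for $t\ge S^2/2$. At such times the bad boxes have total probability at most $2^K\alpha$. Since $m/S\to0$, Step 1 and the uniform continuity of $(\tau,y)\mapsto\nabla\varphi_\tau(y)$ provide $\tau_0\in(\frac12,1)$ with the following property. For all large $S$, all $t\in[\tau_0S^2,S^2]$ and every edge $\{x,x'\}$ inside a good box,
\begin{equation}\label{eq:good}
|p_t(x)-p_t(x')|\ge\beta S^{-K-1}.
\end{equation}

\emph{Step 3: loss of information within boxes.} We use the notation of Lemma 5, and write $p_B$ for $p_t$ conditioned on a box $B$. The chain rule gives
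\[
\cI(t)\le K\log(2S^{1/2+\alpha})+\sum_Bp_t(B)\,\E\Ent_{p_B}(g).
\]
Here $\E\Ent_{p_B}(g)$ is the mutual information of $X_t$ and $W$ conditionally on $X_t\in B$, so it is at most $K\log S$. The bad boxes thus contribute at most $2^K\alpha K\log S$.

For a good box, compare $p_B$ with the uniform law $u_B$ on $B$ by the variational formula \eqref{eq:ent}. Then apply Fact 1, and use Fact 2 with Cauchy--Schwarz on each coordinate line. This gives
\[
p_t(B)\Ent_{p_B}(g)\le2^KS^{-K}|B|\Ent_{u_B}(g)\le2^{K+1}S^{-K}m^2\sum_{\{x,x'\}\subset B,\ x\sim x'}\big(h(x)-h(x')\big)^2 .
\]
By \eqref{eq:good} and Lemma 5, for $t\in(\tau_0S^2,S^2)$,
\[
\cI(0)\le\cI(t)\le K\log(2S^{1/2+\alpha})+2^K\alpha K\log S+\frac{2^{K+1}m^2S}\beta\,\cI'(t).
\]
Average over this time interval, and use $0\le\cI\le K\log S$. We obtain
\[
\frac{I(X_0;X_T)}{K\log S}\le\frac12+(1+2^K)\alpha+\frac{\log2}{\log S}+\frac{2^{K+1}m^2}{\beta(1-\tau_0)S}.
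\]
Since $m^2/S\to0$, letting $S\to\infty$ and then $\alpha\to0$ proves \eqref{eq:goal}. \hfill$\square$

\end{document}
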